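# A Sharp Memorization Threshold for Gated Finite-Reference Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace–Fisher gate (LFGI) of Duston and Bui-Thanh blends the Tweedie and target-score estimators over a frozen bank of $N$ reference samples. A reverse diffusion driven by the Tweedie estimator alone always ends on a bank point. We ask whether the gate removes this memorization. The answer is governed by the Cramér–Rao gap $\Delta=\operatorname{Tr}(P\Sigma)-d$, where $P$ and $\Sigma$ are the Fisher information and covariance of the target. For whitened, weakly non-Gaussian targets in high dimension, there is a sharp transition at

$$\log N=\frac{3\Delta^2}{d}.$$

Below this bank size, each trajectory locks onto one reference sample at an explicit time, and the output identifies that sample. Above it, no sample receives a nonvanishing share of the weight along the path. The threshold is the same for LFGI and for the variance-optimal uniform gate, whereas a variance-matched gate never locks. We also find the leading-order Wasserstein error for subexponential banks: it is the error of the Gaussian approximation plus an explicit memorization penalty. Nonasymptotic bounds show that anisotropic, strongly non-Gaussian targets have a dominant reference sample even for exponentially large banks.

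| Notation | Meaning |
|---|---|
| $p_0,\ s_0,\ H_0$ | target density on $\mathbb R^d$, $\nabla\log p_0$, $-\nabla^2\log p_0$ |
| $\Sigma,\ T,\ P$ | target covariance, its trace, $\mathbb E H_0=\mathbb E s_0s_0^\top$ |
| $\Delta$ | Cramér–Rao gap $\operatorname{Tr}(P\Sigma)-d$ |
| $\alpha_t,\ \gamma_t,\ r$ | $e^{-t}$, $1-e^{-2t}$, reverse clock $r=\alpha_t^2$ |
| $X_i,\ X_j^{\rm g}$ | score bank and gate bank, each of size $N$ |
| $R_i$ | residual $X_i+s_0(X_i)$ |
| $\ell,\ \zeta$ | $\log N$, $\sqrt{2d\log N}$ |
| $\varphi$ | standard Gaussian law on $\mathbb R^d$ |

A superscript g marks the gate-bank version of a quantity. Constants $C,c>0$, and those in $O(\cdot)$, depend only on the fixed parameters $m,L,K$ below. Error terms are uniform in times and bank indices.

## 1. Introduction

### 1.1 Sampling with a frozen bank

Reversing an Ornstein–Uhlenbeck (OU) diffusion requires the score of every noisy marginal. Duston and Bui-Thanh [1] estimate it from weighted reference samples, combining the Tweedie and target-score averages through a matrix gate. They identify the variance-optimal gate as a resolvent of the conditional mean of $H_0$, which they estimate on a second bank. Both banks then stay fixed for the whole reverse trajectory.

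### 1.2 One zero-mean signal and one feedback problem

The gate multiplies a signal of conditional mean zero, so it does not change the population estimator's mean at a prescribed query. The sampler's queries are not prescribed. They are produced from the bank.

If $X_i$ carries the weight at high noise, the optimal gate moves the state along $X_i+P^{-1}s_0(X_i)$. For a centered target, integration by parts gives

$$\mathbb E\big[(X+P^{-1}s_0(X))X^\top\big]=\Sigma-P^{-1}=\operatorname{Cov}\big(X+P^{-1}s_0(X)\big)\succeq0. \tag{1.1}$$

This matrix vanishes only for Gaussians. In every other case, the move tends to increase the weight of $X_i$ itself. We ask when this feedback overcomes the diffusion noise.

### 1.3 Why the effective sample size is insufficient

The diagnostic $(\sum_iw_i^2)^{-1}$ cannot decide the question, because it is close to one in both of the phases we find. What differs is whether the sample holding the weight keeps changing. We therefore study the weight integrated along the trajectory.

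### 1.4 Main contribution

Theorem 4.2 gives the threshold and the lock-in time for the independent-bank LFGI estimator, including the effect of its random gate. No product structure is assumed. Corollary 4.3 identifies the output and its Wasserstein error. Theorem 5.1 gives nonasymptotic bounds without whitening or closeness to a Gaussian.

## 2. Related Work

Blends of the two score identities appear in [3, 4], and variance-minimizing coefficients in [1, 2, 5, 6]. Our uniform gate is the matrix schedule of Young et al. [6]. For whitened targets it reduces to the blend of Phillips et al. [4], which contains the residual $x+s_0(x)$. Our variance-matched gate is that of De Bortoli et al. [3]. Memorization by the Tweedie estimator is among the motivations in [2]. The finite-reference theorems of [1] concern a fixed query and do not address feedback along a path.

For the ungated empirical score, Biroli et al. [7] and Ambrogioni [8] describe collapse through the random energy model, and Hunt et al. [9] extend the collapse criterion to other observation channels. Those arguments concern Bayesian denoisers of the empirical law. A gated field is generally not the score of any forward process, so its trajectory has to be analyzed directly. Degeneracy of the weights at a fresh query is also known [10, 11]. It occurs on both sides of our threshold. We know of no earlier memorization threshold for blended estimators.

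Our clock is the usual one for the Föllmer process [12]. Lemma B.1 adapts the classical limit shape of Gaussian sample clouds [13]. The new ingredients are the feedback identity and the solution of the resulting competition among reference samples.

## 3. Theory: From Gated Scores to Weight Dynamics

### 3.1 Gates and shares

**Definition 3.1 (Frozen gated estimator).** Draw both banks independently from $p_0$. Within each bank, let $w_i$ or $w_j^{\rm g}$ be the normalized weights proportional to $\exp(-|y-\alpha_tx|^2/(2\gamma_t))$. Set

$$\widehat b=\sum_iw_i\frac{\alpha_tX_i-y}{\gamma_t},\qquad \widehat c=\sum_iw_i\frac{s_0(X_i)}{\alpha_t},\qquad \bar H=\sum_jw_j^{\rm g}H_j,$$

$$\widehat s=\widehat b+\alpha_t^2(\alpha_t^2I+\gamma_t\bar H)^{-1}(\widehat c-\widehat b).$$

We consider three gates:

- **LFGI** [1]: $H_j=H_0(X_j^{\rm g})$.
- **Uniform** [6]: $H_j=P$.
- **Variance-matched** [3]: $H_j=(d/T)I$.

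The sampler solves $dY=-(Y+2\widehat s)\,dt+\sqrt2\,dW$ as $t$ decreases from $\infty$ to $0$. Put $r=\alpha_t^2$ and $U_r=\alpha_tY_t$. Let bars denote weighted averages along the path, and write

$$E_j=H_j-I,\qquad S_r=(I+(1-r)\bar E_r)^{-1},\qquad F_r=S_r\bar E_r.$$

Substitution gives $y+\widehat s=\alpha_tS_r[\bar R_r+\bar E_r(\bar X_r-U_r)]$. The sampler is therefore

$$dU_r=\big[S_r\bar R_r+F_r(\bar X_r-U_r)\big]dr+dB_r,\qquad U_0=0, \tag{3.1}$$

where $B$ is a Brownian motion independent of the banks. Its output is $\widehat X=U_1$.

**Assumption 3.2 (Regularity).** The target is centered, and $mI\preceq H_0\preceq LI$ with $0<m<1<L$. For some $\varepsilon\in(0,L]$,

$$\|H_0(x)-I\|_{\rm op}\le\varepsilon,\qquad \|H_0(x)-H_0(x')\|_F\le\varepsilon|x-x'|.$$

The bank size satisfies $2\le d\le N\le e^d$.

The first displayed bound is automatic when $\varepsilon=L$. All three gates satisfy $mI\preceq H_j\preceq LI$ and $\|E_j\|_{\rm op}\le\varepsilon$. For the third, this follows from (1.1) and the Brascamp–Lieb inequality. The drift in (3.1) is locally Lipschitz for $r<1$ and has uniformly linear growth, so the solution is unique and extends to $r=1$.

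**Definition 3.3 (Share of a reference sample).** Let

$$\Theta_i(r)=\int_0^rw_i(s)\,ds,\qquad \Theta_*=\max_i\Theta_i(1),\qquad Q_r=\sum_iw_i(r)^2,$$

and let $J$ be an index attaining $\Theta_*$.

### 3.2 The feedback identity

Let $V=U-B$. Define $\Phi$ by $\partial_r\Phi(r,s)=-F_r\Phi(r,s)$ and $\Phi(s,s)=I$, and set

$$k(r,s)=\operatorname{Tr}\big[\Phi(r,s)S_s(\bar H_s\Sigma-I)\big].$$

Up to a small error, each score-bank sample responds only to its own past weights, through this common kernel.

**Proposition 3.4 (Feedback identity).** Under Assumption 3.2, with probability at least $1-C/N$,

$$\langle X_i,V_r\rangle=\int_0^rk(r,s)w_i(s)\,ds+O(\varepsilon\zeta), \tag{3.2}$$

$$\langle X_i,V_r'\rangle=k(r,r)w_i(r)+\int_0^r\partial_rk(r,s)w_i(s)\,ds+O(\varepsilon\zeta), \tag{3.3}$$

$$\langle X_j^{\rm g},V_r'\rangle=O(\varepsilon\zeta),\qquad |V_r'|=O(\varepsilon\sqrt d). \tag{3.4}$$

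The proof is in Appendix A.2.

The weights satisfy $w_i(r)\propto\exp(e_i(r)/(1-r))$, with energies

$$e_i(r)=\zeta\xi_i(r)+\langle X_i,V_r\rangle,\qquad \xi_i(r)=\frac{\langle X_i,B_r\rangle}{\zeta}+rg_i,\qquad g_i=\frac{T-|X_i|^2}{2\zeta}.$$

Write $e_*=\max_ie_i$.

**Lemma 3.5 (Growth of the leading energy).** Under Assumption 3.2, with probability at least $1-C/N$, the following holds for either bank. We have $|\xi_i|+|g_i|\le C$, and for $0\le r_1<r_2\le1$,

$$e_*(r_2)-e_*(r_1)\ge\int_{r_1}^{r_2}\Big[\sum_iw_i\big(\zeta g_i+\langle X_i,V_r'\rangle\big)+\frac{(T-C\zeta)_+(1-Q_r)}{2(1-r)}\Big]dr-D, \tag{3.5}$$

where the random variable $D$ is at most $C\zeta$. Moreover, $D=O_{\mathbb P}(\sqrt d+\ell)$.

The proof is in Appendix A.3.

## 4. The Memorization Threshold

### 4.1 The exact lock-in theorem

**Assumption 4.1 (Whitened, weakly non-Gaussian targets).** Assumption 3.2 holds along a sequence $d\to\infty$, with

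$$P=I,\qquad \varepsilon\to0,\qquad \Delta\ge\varepsilon^2d/K,\qquad \log N=o(d).$$

Here $\Sigma-I=\operatorname{Cov}(R_i)$, so the Poincaré inequality gives

$$\|\Sigma-I\|_{\rm op}\le C\varepsilon^2,\qquad \Delta=\mathbb E|R_i|^2\asymp\varepsilon^2d. \tag{4.1}$$

For example, take $d$ independent coordinates with density proportional to $\exp(-x^2/2-\eta\cos x)$, rescaled to unit Fisher information. As $\eta\to0$, one has $\varepsilon\asymp\eta$ and $\Delta\sim(\sinh1-1)\eta^2d/e$. The critical value of $\log N$ is then of order $\eta^4d$.

**Theorem 4.2 (Sharp threshold and lock-in time).** Suppose Assumption 4.1 holds. Let $\Gamma=\mathbb E\|H_0-I\|_F^2$ for LFGI and $\Gamma=0$ for the uniform gate. If $\log N<3\Delta^2/d$, let $\theta\in(0,1)$ be the unique solution of

$$(\Delta-\theta\Gamma)\sqrt{(1-\theta)(3-\theta)}=\sqrt{d\log N}. \tag{4.2}$$

Otherwise let $\theta=0$. For the variance-matched gate, let $\theta=0$ for every $N$. Then, in probability,

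$$\Theta_J(1)-\theta\to0,\qquad \Theta_J(1-\theta)\to0,\qquad \max_{i\ne J}\Theta_i(1)\to0.$$

In all cases, $\int_0^1(1-Q_r)\,dr\to0$ in probability.

The proof is in Appendix B.3.

Thus one sample takes asymptotically all the weight after $r=1-\theta$. For the uniform gate,

$$\theta=\Big(2-\sqrt{1+d\log N/\Delta^2}\Big)_+.$$

Equation (4.2) balances two rates. Without feedback, the current leader falls behind the best competitor at rate $\zeta/(2\sqrt{r+r^2/2})$. The gate advances it at rate $\Delta-(1-r)\Gamma$. The term $\Gamma$ comes from inverting a Hessian average whose weights have collapsed. It delays lock-in, but it vanishes at $r=1$ and so does not move the threshold.

### 4.2 What the sampler returns

**Corollary 4.3 (Output, error and identification).** In the setting of Theorem 4.2, let $\widehat p$ be the law of $\widehat X$ given the banks. Then

$$\mathbb E\,|\widehat X-B_1-\theta R_J|^2=o(\Delta),$$

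$$W_2^2(\widehat p,p_0)=W_2^2(\varphi,p_0)+\theta^2\Delta+o_{\mathbb P}(\Delta),\qquad W_2^2(\varphi,p_0)\asymp\Delta.$$

If $\liminf\theta>0$, then $J=\arg\max_i\langle R_i,\widehat X\rangle$ with probability tending to one.

The proof is in Appendix B.4.

The sampler memorizes a residual, so its output can be far from every bank point and still identify one. In this regime a subexponential bank never improves on the Gaussian approximation to leading order. Below the threshold, it is strictly worse.

## 5. Anisotropic and Strongly Non-Gaussian Targets

**Theorem 5.1 (Nonasymptotic lock-in).** Suppose Assumption 3.2 holds and $\Delta>0$. Each statement below holds with probability at least $1-C/N$.

(a) For LFGI,

$$\Theta_*\ge c(\Delta/d)^2-C\sqrt{(\log N)/d}.$$

(b) For the uniform gate, $\Theta_*\ge1-C\sqrt{d\log N}/\Delta$. Moreover, for a vector $\Xi\sim\mathcal N(0,P^{-1})$ independent of the banks,

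$$\big|\widehat X-X_J-P^{-1}s_0(X_J)-\Xi\big|\le C\,\frac{d}{\Delta}\sqrt{\log N}.$$

The proof is in Appendix C.

If $\Delta\asymp d$, one sample holds a constant share for all $d\le N\le e^{c'd}$, where $c'>0$ depends on $m$, $L$ and the lower bound on $\Delta/d$. The uniform-gate sampler is then within $O(\sqrt{\log N})$ of a single noisy Fisher-scoring step from a bank point. This step is the stochastic Newton proposal of [14] with the Hessian replaced by its mean.

## 6. Discussion

### 6.1 What this paper establishes

The residual left by the optimal gate is positively correlated with the sample that produced it. On a frozen bank, this correlation causes a phase transition that the pointwise effective sample size does not reveal.

### 6.2 When the gate prevents memorization

Under Assumption 4.1, the optimal gates stop memorizing at the subexponential size $\exp(3\Delta^2/d)$, whereas the ungated sampler memorizes every finite bank. The variance-matched gate avoids lock-in throughout this regime, because its feedback kernel is identically zero.

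### 6.3 Limitations and future directions

The constant 3 is proved only under Assumption 4.1. Theorem 5.1 is one-sided. We treat the continuous-time reverse SDE, with exact $P$ and $T$ in the two deterministic gates. The results do not cover tied banks, multimodal targets or the probability-flow density of [1]. They make no claim about its moderate-dimensional experiments. Finding the critical exponent when $\Delta\asymp d$ remains open.

## Appendix A. Proofs for the weight dynamics

We use Gaussian concentration and two published results.

- **Caffarelli's theorem** [15], applied in both directions. If $\lambda_-I\preceq H_0\preceq\lambda_+I$ with $\lambda_->0$, then $p_0$ is the image of $\varphi$ under a gradient map whose derivative lies between $\lambda_+^{-1/2}I$ and $\lambda_-^{-1/2}I$.
- **The Hanson–Wright inequality** of [16]. If $Y\in\mathbb R^n$ is a centered $C$-Lipschitz image of a standard Gaussian vector and $\|M\|_{\rm op}\le1$, then $|Y^\top MY-\mathbb EY^\top MY|\le C'(\sqrt{nx}+x)$ with probability at least $1-2e^{-x}$.

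Let $Z_i\sim\varphi$ be the preimage of $X_i$ under Caffarelli's map. Then $X_i$ and $R_i/\varepsilon$ are centered $C$-Lipschitz functions of $Z_i$. When $\varepsilon\le1/2$, the vector $(X_i-Z_i)/\varepsilon$ is a centered 1-Lipschitz function of $Z_i$. Let $\mathcal Y$ consist of these vectors, the $Z_i$, and all $B_s$ with $s\in[0,1]$.

### A.1 A concentration bound uniform over gates

The matrices in (3.1) depend on the trajectory, so we control all possible ones at once. Call the $2N$ matrices

$$E_j/\varepsilon,\qquad A_j=(LI-H_j)/(L-m)$$

*letters*. Each has operator norm at most one. For a word $\omega$ of length $|\omega|\ge0$, let $M_\omega$ be the product of its letters. Fix $q\in(1,L/(L-m))$. On the algebra $\mathcal A$ spanned by the words, define

$$\|M\|_*=\inf\Big\{\sum_\omega|c_\omega|q^{|\omega|}:M=\sum_\omega c_\omega M_\omega\Big\}.$$

This norm is submultiplicative and dominates the operator norm. Since

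$$S_r^{-1}=(r+(1-r)L)I-(1-r)(L-m)\bar A_r,$$

the Neumann series for $S_r$ converges in this norm with ratio at most $q(L-m)/L<1$. Together with Grönwall's inequality, this gives, for any gate weights,

$$\|S_r\|_*+\|\Phi(r,s)\|_*\le C,\qquad \|\bar E_r\|_*+\|F_r\|_*\le C\varepsilon. \tag{A.1}$$

**Lemma A.1.** With probability at least $1-C/N$, simultaneously for all $M\in\mathcal A$ and $u,u'\in\mathcal Y$,

$$\langle u,Mu'\rangle=\operatorname{Tr}\big(M\,\mathbb E[u'u^\top]\big)+O(\zeta\|M\|_*), \tag{A.2}$$

$$\langle X_j^{\rm g},Mu\rangle=O(\zeta\|M\|_*),\qquad \langle X_j^{\rm g},X_{j'}^{\rm g}\rangle=T\delta_{jj'}+O(\zeta). \tag{A.3}$$

For LFGI, also

$$\operatorname{Tr}(H_j\Sigma)=d+\Delta+O(\varepsilon\zeta),\qquad\text{and, if }P=I,\quad \operatorname{Tr}(E_jE_{j'})=\Gamma\delta_{jj'}+O(\varepsilon^2\zeta). \tag{A.4}$$

*Proof.* Hanson–Wright and a union bound give the second estimate in (A.3). In particular, $|X_j^{\rm g}|\le C\sqrt d$.

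Condition on such a gate bank, and first restrict Brownian times to multiples of $N^{-2}$. There are $O(N^4)$ pairs $(u,u')$ and at most $N^{2n}$ words of length $n$. Apply Hanson–Wright to the stacked vector $(u,u')$ with $x=C(n+1)\ell$. The failure probabilities sum to at most $C/N$. Since $\ell\le d$, the deviation for a word of length $n$ is at most $C(n+1)\zeta\le C'q^n\zeta$. Linearity gives (A.2). The same union bound, with concentration for linear forms, gives the first estimate in (A.3).

Taking $M=I$ shows that $|u|\le C\sqrt d$. With probability at least $1-C/N$, the oscillation of $B$ on each grid interval is at most $C\sqrt d/N\le C$. Moving off the grid therefore changes each term by $O(\sqrt d\,\|M\|_{\rm op})$.

The two traces in (A.4) have the stated means. As functions of the gate samples, they have Lipschitz constants $C\varepsilon\sqrt d$ and $C\varepsilon^2\sqrt d$. Concentration and a union bound finish the proof. ∎

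### A.2 Proof of Proposition 3.4

By (3.1),

$$V_r'=S_r\bar R_r+F_r(\bar X_r-B_r)-F_rV_r,\qquad V_r=\int_0^r\Phi(r,s)\big[S_s\bar R_s+F_s(\bar X_s-B_s)\big]ds.$$

Pair these identities with $X_i$, expand the averages, and apply (A.1) and (A.2). The weights sum to one, so the total error is $O(\varepsilon\zeta)$. The only nonzero moments are $\mathbb ER_iX_i^\top=\Sigma-I$ and $\mathbb EX_iX_i^\top=\Sigma$. Since

$$S_s(\Sigma-I)+F_s\Sigma=S_s(\bar H_s\Sigma-I),$$

we obtain (3.2) and (3.3). Pairing with $X_j^{\rm g}$ and using (A.3) gives the first part of (3.4). The second follows from (A.1) and $|u|\le C\sqrt d$. ∎

### A.3 Proof of Lemma 3.5

The bounds on $\xi_i$ and $g_i$ follow from Lemma A.1. Let

$$\mathcal F_r=(1-r)\log\sum_i\exp\big(e_i(r)/(1-r)\big),$$

so that $e_*\le\mathcal F\le e_*+\ell$. Itô's formula gives

$$d\mathcal F_r=\sum_iw_i\,de_i+\frac{\sum_{i,i'}w_iw_{i'}|X_i-X_{i'}|^2}{4(1-r)}\,dr+\sum_iw_i\log w_i\,dr.$$

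The last integrand is at least $-\ell$. By Lemma A.1, $|X_i-X_{i'}|^2\ge2(T-C\zeta)_+$ for $i\ne i'$. This proves (3.5) with

$$D=2\ell+2\sup_r\Big|\int_0^r\langle\bar X_s,dB_s\rangle\Big|,$$

the case $r_2=1$ following by a limit. Given banks with $\max_i|X_i|^2\le Cd$, the martingale has quadratic variation at most $Cd$. Its absolute supremum exceeds $x$ with probability at most $2e^{-x^2/(2Cd)}$, which gives both bounds on $D$. ∎

## Appendix B. Proof of the memorization threshold

Assumption 4.1 is in force. To prove convergence in probability, it suffices to extract from every subsequence a further one with almost sure convergence. We use only countably many probabilistic limits. After extraction, we may therefore fix an outcome on which all of them hold and on which the events of Appendix A occur for large $d$. In particular, $D=o(\zeta)$.

Apply (3.5) on $[0,1]$. By (3.4), every term except the one containing $1-Q_r$ is $O(\zeta+\varepsilon d)=o(d)$. Since $T\ge d$,

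$$\int_0^1(1-Q_r)\,dr\to0,\qquad \int_0^1(1-Q_r^{\rm g})\,dr\to0. \tag{B.1}$$

### B.1 Energies without feedback

Put

$$\beta(r)=\sqrt{r+r^2/2},\qquad \nu(r)=\frac{r}{2\beta(r)}.$$

The function $\beta$ is strictly concave, $\nu$ is increasing, and $\beta'-\nu=1/(2\beta)$.

**Lemma B.1.** After extraction, the following hold for either bank.

1. The functions $\xi_i$ are asymptotically equicontinuous, uniformly in $i$.
2. For every fixed $n$ and $r$, the $n$th largest of the $\xi_i(r)$ tends to $\beta(r)$.

Moreover, let $(\xi,g)$ be a subsequential uniform limit of $(\xi_{i_d},g_{i_d})$, for any indices $i_d$. Then $\xi\le\beta$, and:

3. If $\xi(s)=\beta(s)$ for some $s>0$, then $g=\nu(s)$ and $\xi(r)=\beta(s)+\nu(s)(r-s)$ for $r\ge s$.
4. There is no sequence $r_n\downarrow0$ with $\xi(r_n)/\beta(r_n)\to1$.

*Proof.* The two banks have the same joint law with $B$, so consider the score bank. Given the bank, $\langle X_i,B_r\rangle$ is a Brownian motion with variance rate $|X_i|^2\le2d$. Fix $n$. By reflection and a union bound, with probability tending to one all these processes oscillate by at most $C\zeta/\sqrt n$ on intervals of length $1/n$. Since $|g_i|\le C$, this proves (1).

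Let $\xi^\circ(r)=W_r+rg^\circ$, where $W$ is a scalar Brownian motion and $g^\circ\sim\mathcal N(0,1/2)$ is independent of it. For rational coefficients and times, set

$$f(\xi,g)=u_0g+u_1\xi(s)+u_2\xi(r),\qquad v^2=\operatorname{Var}f(\xi^\circ,g^\circ).$$

Applying (A.2) to $Z_i$ and $(X_i-Z_i)/\varepsilon$ gives $f(\xi_i,g_i)=f_i+O(\varepsilon)$, where

$$\zeta f_i=\langle Z_i,h\rangle+\tfrac\kappa2(d-|Z_i|^2),\qquad h=u_1B_s+u_2B_r,\qquad \kappa=u_0+u_1s+u_2r.$$

Given $B$, the $f_i$ are i.i.d., and

$$\log\mathbb E[e^{\tau\zeta f_i}\mid B]=\frac{\tau^2|h|^2}{2(1+\tau\kappa)}+\frac d2\big(\tau\kappa-\log(1+\tau\kappa)\big).$$

Take $\tau=u\ell/\zeta\to0$. Since $|h|^2/d+\kappa^2/2\to v^2$, the right side divided by $\ell$ tends to $u^2v^2/4$. If $v>0$, the Gärtner–Ellis theorem yields

$$\mathbb P(f_i>x\mid B)=N^{-x^2/v^2+o(1)}\qquad(x>0).$$

In probability, the number of exceedances therefore tends to zero for $x>v$ and to infinity for $x<v$. Since $\operatorname{Var}\xi^\circ(r)=\beta(r)^2$, this and (1) prove (2). It also shows that every limit satisfies

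$$f(\xi,g)\le\sqrt{\operatorname{Var}f(\xi^\circ,g^\circ)}. \tag{B.2}$$

By continuity, (B.2) holds for all real coefficients and times.

If $\xi(s)=\beta(s)>0$, then (B.2) is an equality at $(u_0,u_1,u_2)=(0,1,0)$. The derivatives of the two sides in $u_0$ and $u_2$ must agree there. Hence

$$g=\frac{\operatorname{Cov}(g^\circ,\xi^\circ(s))}{\beta(s)}=\nu(s),\qquad \xi(r)=\frac{s+rs/2}{\beta(s)}\quad(r\ge s),$$

which is (3).

Finally, the correlation of $\xi^\circ(s)$ and $\xi^\circ(r)$ tends to zero as $s\downarrow0$ with $r>0$ fixed. Given a sequence as in (4), apply (B.2) to $\xi(r_n)/\beta(r_n)+\xi(r_{n'})/\beta(r_{n'})$. Letting $n'\to\infty$ and then $n\to\infty$ gives $2\le\sqrt2$, a contradiction. ∎

### B.2 Competition with feedback

**Lemma B.2.** Suppose that, for one of the banks and a continuous nondecreasing function $a$,

$$\int_0^1\max_i\big|\langle X_i,V_r'\rangle-\zeta a(r)w_i(r)\big|\,dr=o(\zeta). \tag{B.3}$$

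Let $r_c$ be the first $r\in[0,1]$ with $2\beta(r)a(r)\ge1$, or $1$ if there is none. Then

$$\max_i\Theta_i(r_c)\to0,\qquad \Theta_*\to1-r_c.$$

The same conclusions hold if $\Delta/\zeta\to\infty$ and (B.3) holds with $\Delta$ in place of $\zeta$ and $a(r)=1-(1-r)\varrho$, where $\varrho\ge0$. In that case $r_c$ is the first $r$ with $a(r)\ge0$.

*Proof.* By (B.3), $e_i(r)/\zeta=\xi_i(r)+\int_0^ra\,d\Theta_i+o(1)$ uniformly. It suffices to prove the conclusions along a further subsequence of any subsequence. By Arzelà–Ascoli, we may thus assume that $e_*/\zeta$ converges uniformly to a continuous function $\Lambda$.

Call any subsequential limit $(\xi,g,\Theta)$ of $(\xi_{i_d},g_{i_d},\Theta_{i_d})$ a *limit path*. It satisfies $0\le d\Theta\le dr$, and its energy is $e(r)=\xi(r)+\int_0^ra\,d\Theta\le\Lambda(r)$.

*Step 1: a lower bound on the leading energy.* Among the $n$ indices with the largest $\xi_i(r)$, one has share at most $1/n$. Lemma B.1(2) and $n\to\infty$ give $\Lambda\ge\beta$.

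*Step 2: no share accumulates before $r_c$.* Since $w_i\le\exp(e_i-e_*)$, every limit path has $e=\Lambda$ on the support of $d\Theta$. Suppose this support is nonempty, and call its minimum $s$ the *starting time*. As $\Theta$ is continuous, there are support points $r_n>s$ decreasing to $s$. By Step 1,

$$\xi(r_n)\ge\beta(r_n)-\int_s^{r_n}a_+(r)\,dr. \tag{B.4}$$

If $s=0$, this contradicts Lemma B.1(4). Hence $s>0$, and $\xi(s)=e(s)=\Lambda(s)\ge\beta(s)\ge\xi(s)$. By Lemma B.1(3),

$$\Lambda(s)=\beta(s),\qquad g=\nu(s),\qquad \xi(r)=\beta(s)+\nu(s)(r-s)\quad(r\ge s). \tag{B.5}$$

Insert this into (B.4), divide by $r_n-s$, and take the limit. We get $1/(2\beta(s))\le a_+(s)$, so $s\ge r_c$. This proves the first conclusion, and also the second if $r_c=1$.

*Step 3: the leading energy separates from $\beta$.* Let $r_c<r<1$. Indices with $e_i(r)<e_*(r)-2\ell$ have total weight at most $1/N$. Any limit path of the remaining indices has $e(r)=\Lambda(r)\ge\beta(r)$.

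If such a path has $\Theta(r)=0$, then $\xi(r)=\beta(r)$ and $g=\nu(r)$. Otherwise $g=\nu(s)$ for some $s\ge r_c$, by Step 2. In both cases $g\ge\nu(r_c)$, so

$$\liminf\sum_iw_i(r)g_i\ge\nu(r_c).$$

Drop the nonnegative term containing $1-Q_r$ in (3.5). By (B.1), (B.3) and Fatou's lemma,

$$\Lambda(r)\ge\bar\beta(r):=\beta(r_c)+\nu(r_c)(r-r_c)+\int_{r_c}^ra(s)\,ds.$$

Now $\bar\beta'\ge\nu(r_c)+a(r_c)=\beta'(r_c)$. Strict concavity gives $\bar\beta>\beta$ on $(r_c,1]$.

*Step 4: one sample takes the remaining weight.* Take a limit path of the indices maximizing $e_i(1)$. It has $e(1)\ge\bar\beta(1)>\beta(1)$, so $\Theta(1)>0$. Its starting time satisfies $s\ge r_c$ and $\Lambda(s)=\beta(s)$. Step 3 forces $s=r_c$. By (B.5), the inequality $e(1)\ge\bar\beta(1)$ now reads

$$\int_{r_c}^1a\,d\Theta\ge\int_{r_c}^1a\,dr. \tag{B.6}$$

Since $a>0$ on $(r_c,1]$ and $d\Theta\le dr$, we get $\Theta(1)=1-r_c$. By Step 2, no limit path has a larger share.

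*The case $\Delta/\zeta\to\infty$.* Normalize energies by $\Delta$, so that the contributions of $\xi_i$ and $g_i$ vanish. Step 1 gives $\Lambda\ge0$. At a starting time $s$, we have $\int_s^{r_n}a\,d\Theta\ge0$ with $\Theta(r_n)>0$. Hence $a(s)\ge0$ and $s\ge r_c$. Finally, (3.5) and (B.1) give $\Lambda(1)\ge\int_{r_c}^1a$, so the final leader again satisfies (B.6). ∎

### B.3 Proof of Theorem 4.2

The last assertion is (B.1). For the variance-matched gate, $\Phi$ and $S$ are scalar and $\operatorname{Tr}(\bar H\Sigma)=d$. Thus $k\equiv0$, and (3.3) gives (B.3) with $a=0$. This settles that case.

For LFGI, (3.4) gives (B.3) with $a=0$ for the gate bank. Therefore $\Theta_*^{\rm g}\to0$. By (4.1), in operator norm,

$$F_r=\bar E_r+O(\varepsilon^2),\qquad \bar H_s\Sigma-I=\bar E_s+O(\varepsilon^2),\qquad \Phi(r,s)S_s=I+O(\varepsilon).$$

By (A.4),

$$\operatorname{Tr}(\bar E_r\bar E_s)=\Gamma\langle w^{\rm g}(r),w^{\rm g}(s)\rangle+O(\varepsilon^2\zeta). \tag{B.7}$$

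Using $S_r=I-(1-r)F_r$ and the first part of (A.4), we obtain

$$k(r,r)=\Delta-(1-r)\Gamma Q_r^{\rm g}+O(\varepsilon\zeta+\varepsilon^3d),$$

$$\partial_rk(r,s)=-\Gamma\langle w^{\rm g}(r),w^{\rm g}(s)\rangle+O(\varepsilon\zeta+\varepsilon^3d).$$

The integral of $\langle w^{\rm g}(r),w^{\rm g}(s)\rangle$ over $s$ is at most $\Theta_*^{\rm g}$. Also $\Gamma\le\varepsilon^2d\le K\Delta$. Hence (3.3) and (B.1) give

$$\int_0^1\max_i\big|\langle X_i,V_r'\rangle-(\Delta-(1-r)\Gamma)w_i(r)\big|\,dr=o(\Delta+\zeta).$$

For the uniform gate, $k\equiv\Delta$, and the same estimate holds with $\Gamma=0$.

Extract a subsequence with $\Delta/\zeta\to\lambda\in[0,\infty]$ and $\Gamma/\Delta\to\varrho$. If $\lambda<\infty$, apply Lemma B.2 with $a(r)=\lambda(1-(1-r)\varrho)$. Otherwise apply its second form.

Since $4\beta(1-\theta)^2=2(1-\theta)(3-\theta)$, the number $1-\theta$ is the first $r$ with

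$$2\beta(r)\big(\Delta-(1-r)\Gamma\big)\ge\zeta,$$

or $1$ if there is none. It converges to $r_c$. For finite $\lambda$, this is because $a-1/(2\beta)$ is strictly increasing. For $\lambda=\infty$, it is because $a$ is negative before $r_c$ and positive after it.

The first two limits of the theorem follow. The index $J$ thus collects all but $o(1)$ of the weight after $r_c$. Together with $\max_i\Theta_i(r_c)\to0$, this gives the third. ∎

### B.4 Proof of Corollary 4.3

*The output.* Expanding (3.1) gives

$$V_1=\sum_i\Theta_i(1)R_i+\int_0^1\bar E_r(\bar X_r-B_r)\,dr+O(\varepsilon^2\sqrt d).$$

For the deterministic gates, $\|\bar E_r\|_{\rm op}=O(\varepsilon^2)$, so the integral is $o(\sqrt\Delta)$. For LFGI, write its squared norm as a double integral. By (A.2), (4.1) and (B.7), this is

$$O(\Gamma\Theta_*^{\rm g}+\varepsilon^4d+\varepsilon^2\zeta)=o(\Delta).$$

Next, (A.2) gives $\langle R_i,R_{i'}\rangle=\Delta\delta_{ii'}+o(\Delta)$. The coefficients $\Theta_i(1)-\theta\delta_{iJ}$ have absolute sum at most 2 and tend to zero uniformly. Therefore $|V_1-\theta R_J|^2=o_{\mathbb P}(\Delta)$.

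By Grönwall's inequality, on every outcome

$$|V_1|+|R_J|\le C\big(\varepsilon\max_i|X_i|+\max_i|R_i|+\varepsilon\sup_r|B_r|\big).$$

By concentration, the right side has fourth moment $O(\varepsilon^4d^2)=O(\Delta^2)$. Uniform integrability proves the first assertion.

*Identification.* If $\theta>0$, then $\zeta<\sqrt6\,\Delta$, and (A.2) gives $\langle R_i,B_1\rangle=O(\varepsilon\zeta)=o(\Delta)$. Thus $\langle R_i,\widehat X\rangle=\theta\Delta\delta_{iJ}+o_{\mathbb P}(\Delta)$ uniformly in $i$.

*The Gaussian error.* The Gaussian Poincaré inequality gives $W_2^2(\varphi,p_0)\le\mathbb E|X_1-Z_1|^2\le\varepsilon^2d$. For the lower bound, let $R(x)=x+s_0(x)$ and $f(x)=\langle x,R(x)\rangle-\operatorname{div}R(x)$. Then $\mathbb E_\varphi f=0$, $\mathbb E_{p_0}f=\Delta$, and

$$|f(x)-f(z)|\le|x-z|\big(|R(x)|+\varepsilon|z|+\varepsilon\sqrt d\big).$$

Cauchy–Schwarz gives $\Delta\le(\sqrt\Delta+2\varepsilon\sqrt d)\,W_2(\varphi,p_0)$. Hence $W_2^2(\varphi,p_0)\asymp\Delta$.

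*The sampler's error.* Condition on banks with $|R_i|^2=\Delta+o(\Delta)$ for all $i$. Let $p'$ be the conditional law of $B_1+\theta R_J$. For any coupling of $(B_1,J)$ with $X\sim p_0$, the sub-Gaussian maximal inequality gives

$$|\mathbb E\langle R_J,B_1-X\rangle|\le\mathbb E\max_i|\langle R_i,B_1\rangle|+\mathbb E\max_i|\langle R_i,X\rangle|\le C\sqrt{\Delta\ell}.$$

Whenever $\theta>0$, we have $\ell<3\Delta^2/d=o(\Delta)$. So, uniformly over couplings,

$$\mathbb E|B_1+\theta R_J-X|^2=\mathbb E|B_1-X|^2+\theta^2\Delta+o(\Delta).$$

By gluing, every coupling of $p_0$ with either $p'$ or $\varphi$ arises in this way. Taking infima proves the formula with $p'$ in place of $\widehat p$. The first assertion gives $W_2(\widehat p,p')=o_{\mathbb P}(\sqrt\Delta)$, and the triangle inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 5.1

Work on the events of Appendix A. Note that $\Delta\le Cd$ and $T\ge d/L$.

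### C.1 LFGI

By (A.1), $|k|+|\partial_rk|\le Cd$. Hence (3.2) gives $|e_*|\le Cd\,\Theta_*+C\zeta$. By (A.4),

$$k(r,r)\ge\Delta-C(1-r)d-C\zeta.$$

Choose $h=c\Delta/d$ with $c$ small. On $[1-h,1]$, equation (3.3) bounds the integrand in (3.5) below by

$$\tfrac12\Delta Q_r+\tfrac12T(1-Q_r)-Cd\,\Theta_*-C\zeta\ \ge\ c\Delta-Cd\,\Theta_*-C\zeta.$$

Integrating gives $ch\Delta\le Cd\,\Theta_*+C\zeta$, which is (a).

### C.2 The uniform gate

Here $S_r=(rI+(1-r)P)^{-1}$ and $\Phi(r,s)=S_r^{-1}S_s$. These matrices commute with $P$, so

$$k(r,s)=\operatorname{Tr}\big[S_r^{-1}S_s^2(P^{1/2}\Sigma P^{1/2}-I)\big].$$

By (1.1), the last factor is positive semidefinite with trace $\Delta$. Thus $c\Delta\le k\le C\Delta$ and $|\partial_rk|\le C\Delta$. In bounding $\Theta_*$, we may assume that $\zeta/\Delta$ is below a small constant, since otherwise the bound is trivial.

Fix a small constant $r_0\le1/2$, and let $i$ maximize $e_i(r_0)$. Then $e_*(r_0)=\int_0^{r_0}\langle X_i,V_r'\rangle\,dr+O(\zeta)$. Compare this with (3.5) on $[0,r_0]$ and use (3.3):

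$$\int_0^{r_0}\Big[k(r,r)(Q_r-w_i)+\frac{T(1-Q_r)}{2(1-r)}-C\Delta r(1-w_i)\Big]dr\le C\zeta.$$

Since $S_rP\preceq I/(1-r)$, we have $T/(1-r)\ge k(r,r)+\operatorname{Tr}S_r\ge k(r,r)+d/L$. The first two terms of the integrand therefore sum to at least

$$\frac{k(r,r)}2(1-2w_i+Q_r)+\frac d{2L}(1-Q_r)\ge c\Delta(1-w_i).$$

The last step holds because both parentheses are nonnegative and their sum is $2(1-w_i)$. For small enough $r_0$, the deficit $\mu(r)=r-\Theta_i(r)$ thus satisfies $\mu(r_0)\le C\zeta/\Delta$.

For $r\ge r_0$ and $i'\ne i$, equation (3.2) gives

$$e_i(r)-e_{i'}(r)\ge c\Delta r_0-C\Delta\mu(r)-C\zeta.$$

While $\mu(r)$ stays below a small constant $c_1$, this gap exceeds $2\ell$, so $\mu'=1-w_i\le1/N$. Up to the first time that $\mu$ reaches $c_1$, we therefore have

$$\mu(r)\le C\zeta/\Delta+1/N\le C'\zeta/\Delta<c_1.$$

By continuity, that time never occurs. This proves the bound on $\Theta_*$.

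Finally, solving (3.1) gives

$$\widehat X=\int_0^1S_s^2\sum_iw_i(s)\big(PX_i+s_0(X_i)\big)\,ds+\Xi,\qquad \Xi=\int_0^1S_s\,dB_s,$$

and $\int_0^1S_s^2\,ds=P^{-1}$. Replacing the weights by unit mass at $J$ changes the first integral by at most $C\sqrt d\,(1-\Theta_*)$. This proves (b). ∎
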